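\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}

\begin{document}

\title{The Optimal Number of Adaptive Scans for\\ Wireless Multi-Channel Multiple Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, to within an additive constant, how many channels a user must be allowed to scan in order to meet a blocking target. There are $m$ channels, shared by Poisson arrivals of non-persistent users and by Markov persistent users. Users do not communicate. Every access attempt follows the same time-invariant randomized rule, and each scan may depend on earlier outcomes in that attempt. The load per channel is assumed to be bounded away from 1, and the arrival and attempt rates per channel comparable to the service rates. For fixed $\delta>0$, large $m$, and $4\le\ell\le m^{1-\delta}$, the number of scans needed for blocking probability $2^{-\ell}$ is $\log_2(\log_2\ell+\psi/\log_2\psi)+O(1)$, where $\psi=2+\ell/\log_2 m$. Thus blocking probability $1/m$ takes $\log_2\log_2\log_2 m+O(1)$ scans, while uniform scanning takes $\Omega(\log m)$ and every rule that picks its channels in advance takes $\Omega(\log\log m)$. For non-persistent users, $O(\log m)$ scans achieve every exponential decay rate below that of scanning all $m$ channels. For one class of such users in a large, lightly loaded system, the best blocking probability scales as the load to the power $1,5,41,1805,\ldots$ for $1,2,3,4,\ldots$ scans.
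\end{abstract}

\section{Introduction}

Consider an access point with $m$ channels, each able to carry one file at a time. A user with a file does not know which channels are idle. It can find out by scanning them, but scanning uses energy, so each access attempt is limited to $s$ scans. An attempt that ends without a channel is \emph{blocked}. The traffic follows the model of Neely \cite{neely}, in which non-persistent users make one attempt and persistent users stay and make many. The goal is to find the smallest $s$ for which the blocking probability can be held below a given target.

In \cite{neely} the scanned channels form a uniformly random subset. If a small fraction $a$ of the channels are busy, an attempt is then blocked with probability about $a^s$. An example with $s=2$ shows that much better is possible. Split the channels into three equal groups. Every user begins by scanning a random channel of group 2.
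\begin{itemize}
\item If that channel is idle, the user keeps it as a backup and scans a random channel of group 1. It takes the group 1 channel if it can, and the backup otherwise.
\item If that channel is busy, the user tries a random channel of group 3.
\end{itemize}
Group 1 receives nearly all of the traffic, so its occupancy is of order $a$. Group 2 is used only after a busy scan in group 1, so its occupancy is of order $a^2$. Likewise, group 3 has occupancy of order $a^3$. Blocking needs busy scans in groups 2 and 3, which has probability of order $a^5$. The gain comes from users who have already found an idle channel, and who spend their remaining scan to leave it free for someone else.

First, this paper extends the example to a binary search over many groups and bounds the steady state of the resulting system. The powers $1,5,41,1805,\ldots$ that appear are $D_s-1$, where
\begin{equation}\label{eq:D}
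D_0=1,\qquad D_{j+1}=D_j(D_j+1).
\end{equation}
The numbers $D_j+1$ form Sylvester's sequence. They grow doubly exponentially, so blocking decays \emph{triply} exponentially in $s$. For finite $m$ this continues until the blocking probability is polynomially small in $m$. After that the decay is $m^{-\Theta(s2^s)}$.

Next, this paper proves that both rates are optimal. The converse holds for every finite system. It covers every time-invariant policy that keeps no memory between attempts, including policies that correlate the channels on purpose, use some channels as signals, or refuse idle channels. Throughout, $\log$ is to base 2. Define
\begin{equation}\label{eq:S}
S(m,\ell)=\log\left(\log\ell+\frac{\psi}{\log\psi}\right),\qquad \psi=2+\frac{\ell}{\log m}.
\end{equation}
The main result (Theorem \ref{thm:main}) assumes the load and rate conditions \eqref{eq:load}--\eqref{eq:rates} below. It says that for large $m$ and $4\le\ell\le m^{1-\delta}$, exactly $S(m,\ell)+O(1)$ scans are needed for blocking probability $2^{-\ell}$. The same formula is correct to within a constant factor for targets that are exponentially small in $m$. Table \ref{tab:compare} compares this with policies that choose their channels before they scan.

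\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Uniform subset & Any nonadaptive policy & Best adaptive policy\\ \hline
Power of $a$ with $s$ scans ($m\to\infty$, then $a\to0$) & at most $s$ & at most $2^s-1$ & $D_s-1$\\
Scans for blocking probability $1/m$ & $\Omega(\log m)$ & $\Omega(\log\log m)$ & $\log\log\log m+O(1)$\\
Scans for blocking probability $e^{-\gamma m}$ & $\Omega(m)$ & $\Omega(\sqrt{m/\log m})$ & $\Theta(\log m)$\\ \hline
\end{tabular}
\caption{One class of non-persistent users with load $a<1$ per channel. The constant $\gamma>0$ is below the decay rate obtained by scanning all $m$ channels.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The exact steady state under uniform scanning is found in \cite{neely} through reversibility, and the plots there show that a small subset of the channels often suffices. In telephony this scanning rule is called Erlang's ideal grading (see \cite{eig}). Large systems with uniform sampling are studied for wireless access in \cite{nsy} and for loss systems in \cite{mblw,cjpb}. In these works the sampling law is given. Here it is the object being optimized.

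The closest earlier results concern the search for an empty cell in a table. Multilevel hashing \cite{bk} sends each item through a fixed sequence of subtables and needs $O(\log\log m)$ probes. Versions with deletions are analyzed in \cite{khk}, and a related benefit of asymmetric sampling is shown in \cite{vocking}. The order $\log\log m$ is known to be optimal in two settings. In the renaming model of \cite{aagw}, a probe of an empty cell seizes that cell. In open addressing without reordering \cite{fkk}, an item may pass over empty cells, but its probe sequence is fixed in advance. A wireless user is under neither restriction. It can sense without transmitting, and nobody has to find its channel later by repeating its search.

Several ingredients used below are borrowed. Levels of rapidly decreasing occupancy come from \cite{bk}, passing over an empty cell is central to \cite{fkk}, and binary search over scales was used for multiple access by Willard \cite{willard}. The level-by-level tail estimate, and the lower bound by successive rounds, are in the style of \cite{abku,vocking}. To my knowledge, the triply exponential rate, the exponents \eqref{eq:D}, the formula \eqref{eq:S}, and the converse for adaptive policies are new.

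\section{Users and scanning policies}

\subsection{Markov chain model}

There are $k\ge1$ classes of non-persistent users. Class $i$ arrives as a Poisson process of rate $\lambda_i$ and has exponential service times of rate $\mu_i$. Put $\lambda=\sum_i\lambda_i$ and $\rho=\sum_i\lambda_i/\mu_i$. There are also $n\ge0$ persistent users, each idle ($I$), waiting ($W$), or transmitting ($T$). User $j$ moves from $I$ to $W$ at rate $\alpha_j$, from $W$ to $I$ at rate $\beta_j$, and from $T$ to $W$ at rate $v_j$. In state $W$ it makes attempts at rate $u_j$, and a successful attempt moves it to $T$. All rates are positive. As in \cite{neely}, attempts are instantaneous and scans are error-free.

Record the outcome of a scan as 1 for busy and 0 for idle. A \emph{plan} $\pi$ is a decision tree of depth $s$:
\begin{itemize}
\item For each binary string $\sigma$ of length $|\sigma|<s$, it names the channel $c_\pi(\sigma)$ to be scanned after outcomes $\sigma$.
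\item For each string of length $s$, it either gives up, or names a scan with outcome 0 whose channel is then taken.
\end{itemize}
A rule that stops early is represented by repeating a scan. A \emph{policy} is a probability distribution on plans, which may depend on the system parameters. Every attempt draws its plan independently from this distribution. A policy is \emph{nonadaptive} if each of its plans mentions at most $s$ distinct channels. This includes scanning a subset with any law and any selection rule. It also includes every rule that stops at the first idle channel.

The contents of the channels and the states of the persistent users form a finite continuous time Markov chain. The state with all channels and users idle can be reached from everywhere, so the steady state is unique. Let $\eps$ be the steady state probability that a freshly drawn plan is blocked. Poisson arrivals see time averages, so $\eps$ is the blocking probability of every non-persistent class.

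The number $\eps$ also controls the persistent users. Flow balance for user $j$ gives $P[I_j]=P[W_j]\beta_j/\alpha_j$ and $P[T_j]\le P[W_j]u_j/v_j$. Hence the fraction of its attempts that fail is at most
$$\eps/P[W_j]\le(1+\beta_j/\alpha_j+u_j/v_j)\,\eps .$$

\subsection{Load conditions}

Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest of the rates $\mu_i$ and $v_j$. Define
$$b=\frac{\lambda}{m\mu_{\max}},\qquad R=\frac{\lambda+\sum_ju_j}{\mu_{\min}}.$$
The main result uses constants $a\in(0,1)$ and $\chi\ge1$ such that
\begin{align}
&\rho+\sum_{j=1}^n\frac{u_j/v_j}{1+\beta_j/\alpha_j+u_j/v_j}\le am, \label{eq:load}\\
&b\ge1/\chi,\qquad R\le\chi m. \label{eq:rates}
\end{align}
The left side of \eqref{eq:load} is the mean number of transmissions if no attempt were ever blocked. Note that \eqref{eq:load} implies $b\le\rho/m<1$. If $n=0$ and $\rho=am$, then \eqref{eq:rates} holds with $\chi=\mu_{\max}/(a\mu_{\min})$.

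\begin{lem}\label{lem:chernoff}
Assume \eqref{eq:load}. Under any policy, the steady state number $B$ of busy channels satisfies
$$P[B\ge xm]\le e^{-mJ(x)}\quad\forall x\in(a,1],\qquad\mbox{where } J(x)=x\ln(x/a)-x+a.$$
\end{lem}

\begin{proof}
Compare with a virtual system in which every attempt succeeds. Give non-persistent users the same arrival and service times in both systems. For persistent users, order the states as $I<W<T$. When the real and virtual copies of a user agree, let them make the same moves, except that a failed attempt moves only the virtual copy. When they differ, let them move independently. Moves are between neighboring states, so the real copy never rises above the virtual one.

Thus $B$ is stochastically at most a sum of independent Poisson and Bernoulli variables whose total mean is the left side of \eqref{eq:load}. This gives $\E[z^B]\le e^{am(z-1)}$ for $z\ge1$. Apply Markov's inequality with $z=x/a$.
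\end{proof}

\section{Scanning by binary search}\label{sec:upper}

\subsection{The search policy}

Fix integers $s_0\ge0$ and $d\ge1$, and put $N=2^d-1$. Choose disjoint nonempty groups of channels, numbered $0,1,\ldots,N$, with sizes $m_0,\ldots,m_N$. Group 0 is called the \emph{pool}. An attempt uses at most $s_0+d$ scans:
\begin{enumerate}
\item Scan $s_0$ channels drawn independently and uniformly from the pool. If one is idle, take it and stop.
\item Set a counter $g$ to 0. For $i=d-1,\ldots,0$, scan a uniformly random channel of group $g+2^i$, and add $2^i$ to $g$ if that channel is busy.
\item If $g=N$, the attempt is blocked. Otherwise take the last channel that was found idle.
\end{enumerate}
The example in the introduction has $s_0=0$ and $d=2$.

The binary digits of the final counter $g$ are the outcomes in step 2. If $g<N$, the last idle outcome corresponds to the lowest zero digit of $g$, and that scan was made in group $g+1$. So \emph{a user enters group $g+1$ exactly when its counter ends at $g$}.

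Let $A(g)$ be the set of groups in which such a user saw a busy channel during step 2. These are the positive integers obtained from $g$ by zeroing some number (possibly none) of its lowest digits. For example, $A(13)=\{13,12,8\}$, and $A(0)$ is empty. For $g\ge1$, the largest member of $A(g)$ is $g$.

Let $B_g$ be the number of busy channels in group $g$, and let $X_g=B_g/m_g$. When $s_0=0$ we omit the pool and set $X_0=1$. Let $Q_g$ be the conditional probability, given the system state, that an attempt reaches step 3 with counter $g$. Then
\begin{equation}\label{eq:Q}
Q_g\le X_0^{s_0}\prod_{h\in A(g)}X_h .
\end{equation}
Write $p_g=\E[Q_g]$, so that $\eps=p_N$.

\subsection{Steady state analysis}

Success now depends on which channels are busy, so the product form of \cite{neely} does not apply. However, \eqref{eq:Q} bounds the flow into each group in terms of lower-numbered groups only, and this makes cut equations sufficient.

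Fix thresholds $\xi_0,\ldots,\xi_N\in(0,1]$, with $\xi_0=1$ if there is no pool. Let $\sB$ be the event that $X_g>\xi_g$ for some $g$, and define
$$\kappa_g=\xi_0^{s_0}\prod_{h\in A(g)\setminus\{g\}}\xi_h\qquad\forall g\in\{1,\ldots,N\}.$$

\begin{lem}\label{lem:cut}
The search policy satisfies the following in steady state.

a) $\eps\le\prod_{h\in A(N)}\xi_h+P[\sB]$.

b) $p_g\le R\kappa_g\,p_{g-1}+P[\sB]$ for all $g\in\{1,\ldots,N\}$.

c) Let $L$ be a positive integer. Suppose each $g\in\{1,\ldots,N\}$ has either $\xi_g=1$ or
\begin{equation}\label{eq:envelope}
m_g\xi_g\ge\max\Big[2L,\ 4R\,\xi_0^{s_0}\prod_{h\in A(g-1)}\xi_h\Big].
\end{equation}
Then $P[\sB]\le(2R+2)^N\left(2^{-L}+P[X_0>\xi_0]\right)$.
\end{lem}

\begin{proof}
Part (a) follows from \eqref{eq:Q}. For $g\ge1$, the count $B_g$ increases at rate at most $(\lambda+\sum_ju_j)Q_{g-1}$ and decreases at rate at least $\mu_{\min}B_g$. Equating the flows across the cut between $B_g=y-1$ and $B_g=y$ gives
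\begin{equation}\label{eq:cut}
y\,P[B_g=y]\le R\,\E\left[Q_{g-1}1_{\{B_g=y-1\}}\right]\qquad\forall y\ge1.
\end{equation}
Summing over $y$ yields $\E[X_g]\le\E[B_g]\le Rp_{g-1}$. Outside $\sB$ we have $Q_g\le\kappa_gX_g$. This proves (b).

For (c), let $\sB_g$ be the event that $X_h>\xi_h$ for some $h\le g$. If $\xi_g=1$ then $\sB_g=\sB_{g-1}$. Otherwise put $z=m_g\xi_g$. By \eqref{eq:Q} and \eqref{eq:envelope}, $RQ_{g-1}\le z/4$ outside $\sB_{g-1}$. Dividing \eqref{eq:cut} by $y$ and summing the tail shows that, for every integer $y>z/2$,
$$P[B_g\ge y]\le\tfrac12P[B_g\ge y-1]+R\,P[\sB_{g-1}].$$
Since $z\ge2L$, this applies to $y=\lfloor z\rfloor,\ldots,\lfloor z\rfloor-L+1$. Hence $P[X_g>\xi_g]\le2^{-L}+2R\,P[\sB_{g-1}]$. In both cases
$$P[\sB_g]+2^{-L}\le(2R+2)\left(P[\sB_{g-1}]+2^{-L}\right),$$
and (c) follows by induction on $g$.
\end{proof}

Part (a) is the calculation made in the example. Part (b) is useful when the higher groups are nearly always empty. It says that group $g+1$ can be entered only while group $g$ holds a file. A blocked user sees just $d$ busy groups in step 2, but the system must have climbed through all $2^d-1$ groups to get there.

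\subsection{Choosing the group sizes}

The example suggests that the occupancy of group $g$ should be a small number raised to the power $e_g$, where
$$e_g=1+\sum_{h\in A(g-1)}e_h\qquad\forall g\ge1.$$
The first values are $1,2,3,6,7,14,21,42$. For $1\le g\le2^j$, the set $A(2^j+g-1)$ consists of $2^j$ and the numbers $2^j+h$ with $h\in A(g-1)$. Induction on $g$ gives the first identity below, and the case $g=2^j$ gives the second:
\begin{equation}\label{eq:e}
e_{2^j+g}=(1+e_{2^j})\,e_g\quad(1\le g\le2^j),\qquad e_{2^j}=D_j.
\end{equation}
The sequence $e_g$ is increasing, because $g\in A(g)$. From \eqref{eq:D} we also have
\begin{equation}\label{eq:Dgrowth}
2^{2^{j-1}}\le D_j<2^{2^j}\qquad\forall j\ge1.
\end{equation}

In the next lemma, the first $s_1$ scans of the binary search go to large groups and the remaining $s_2$ scans go to groups of one channel.

\begin{lem}\label{lem:sizes}
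Fix $s_0$ and $\xi_0$. Let $s_1,K,L\ge1$ and $s_2\ge0$ be integers, and put $d=s_1+s_2$. Let $M>0$ and $\omega\in(0,1]$ satisfy
\begin{equation}\label{eq:design}
\omega\ge1024R\,\xi_0^{s_0}/M,\qquad L\le8M\omega^K64^{-s_1}.
\end{equation}
Call groups $2^{s_2}g$, for $1\le g<2^{s_1}$, \emph{large}. There are sizes and thresholds for groups $1,\ldots,N$ that meet the hypothesis of Lemma \ref{lem:cut}(c), such that the large groups have at most $M$ channels in total, the others have one channel each, and
$$\xi_{2^{s_2}g}\le\omega^{\min[e_g,K]}\qquad\forall g\in\{1,\ldots,2^{s_1}-1\}.$$
\end{lem}

\begin{proof}
Give the one-channel groups threshold 1. For $1\le g<2^{s_1}$, put $j=\lfloor\log g\rfloor$. Let $f_g=4j$ if $g=2^j$, and $f_g=2j$ otherwise. Give group $2^{s_2}g$ the size and threshold
$$\hat m_g=\lfloor M4^{-j}/2\rfloor,\qquad\hat\xi_g=\omega^{\min[e_g,K]}\,2^{-f_g}.$$
The sizes sum to at most $\sum_j2^jM4^{-j}/2\le M$. By \eqref{eq:design}, $M\ge64^{s_1}/8\ge2\cdot4^j$, and so $\hat m_g\ge M4^{-j}/4$. Since $j\le s_1-1$,
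$$\hat m_g\hat\xi_g\ge(M/4)\,\omega^K64^{-j}\ge2L.$$

For the other half of \eqref{eq:envelope}, we claim that
$$f_g+2\lfloor\log g\rfloor\le6+\sum_{h\in A(g-1)}f_h.$$
This is clear for $g=1$. If $2^j<g<2^{j+1}$, the left side is $4j$ and $A(g-1)$ contains $2^j$. If $g=2^{j+1}$, the left side is $6j+6$. In that case $A(g-1)$ consists of $2^j$ and $j$ numbers strictly between $2^j$ and $2^{j+1}$, so the sum is $4j+2j^2\ge6j$. This proves the claim.

We also have $\min[e_g,K]\le1+\sum_{h\in A(g-1)}\min[e_h,K]$. Therefore
$$\hat m_g\hat\xi_g\ge\frac{M\omega}{256}\prod_{h\in A(g-1)}\hat\xi_h\ge4R\,\xi_0^{s_0}\prod_{h\in A(g-1)}\hat\xi_h.$$
Finally, $A(2^{s_2}g-1)$ contains $2^{s_2}h$ for every $h\in A(g-1)$, and all thresholds are at most 1. So \eqref{eq:envelope} holds.
\end{proof}

\subsection{Performance at light load}

\begin{thm}\label{thm:light}
Fix $s\ge1$ and $\omega\in(0,1]$. If $R\le\omega m/1024$, there is a policy with $s$ scans for which
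$$\eps\le\omega^{D_s-1}+e^{-\Omega(m)}\qquad\mbox{as }m\to\infty.$$
\end{thm}

\begin{proof}
Use Lemma \ref{lem:sizes} with no pool, $s_1=s$, $s_2=0$, $M=m$, $K=D_s$, and $L=\lfloor8m\omega^K64^{-s}\rfloor$. Lemma \ref{lem:cut}(c) gives $P[\sB]=e^{-\Omega(m)}$. By \eqref{eq:e}, $\sum_{h\in A(N)}e_h=e_{2^s}-1=D_s-1$. Now apply Lemma \ref{lem:cut}(a).
\end{proof}

\subsection{Performance at any load below capacity}

A constant number of scans in the pool reduces any load below capacity to a light load for the search.

\begin{thm}\label{thm:upper}
Fix $a,\delta\in(0,1)$ and $\chi\ge1$. There is a constant $C$ such that the following holds for all sufficiently large $m$. If \eqref{eq:load}--\eqref{eq:rates} hold and $4\le\ell\le m^{1-\delta}$, then some policy with at most $S(m,\ell)+C$ scans has $\eps\le2^{-\ell}$.
\end{thm}

\begin{proof}
All constants, and the meaning of ``large $m$,'' depend only on $a,\delta,\chi$. Let the pool have $\lceil(1+a)m/2\rceil$ channels and put $\xi_0=\sqrt a$. Since $(1+a)\sqrt a/2>a$, Lemma \ref{lem:chernoff} gives $P[X_0>\xi_0]=e^{-\Omega(m)}$. Put $M=(1-a)m/4$ and $\omega=1/2$. Because $R\le\chi m$, a constant $s_0$ meets the first condition in \eqref{eq:design}. With $C_0=\lceil\log(2560/\delta^2)\rceil$, set
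$$d=\lceil S(m,\ell)\rceil+C_0,\qquad s_1=\min\left[d,\left\lfloor\tfrac{\delta}{18}\log m\right\rfloor\right],\qquad s_2=d-s_1,$$
$$K=\left\lfloor\tfrac{\delta}{3}\log m\right\rfloor,\qquad L=\left\lceil m^{1-3\delta/4}\right\rceil.$$
Then $\omega^K64^{-s_1}\ge m^{-2\delta/3}$, so the second condition in \eqref{eq:design} holds for large $m$. Also $2^d=O(\ell)=O(m^{1-\delta})$, so the pool and the groups of Lemma \ref{lem:sizes} fit into $m$ channels. The policy uses $s_0+d$ scans.

We record two facts for large $m$. First, $N\log(2R+2)=O(m^{1-\delta}\log m)=o(L)$, so Lemma \ref{lem:cut}(c) gives
\begin{equation}\label{eq:bad}
(R+1)^NP[\sB]\le2^{-\ell-1}.
\end{equation}
Second,
\begin{equation}\label{eq:deep}
D_{s_1-1}\ge\min[\ell+1,K].
\end{equation}
Indeed, if $s_1=d$ then $s_1-2\ge1+\log\log\ell$, and \eqref{eq:Dgrowth} gives $D_{s_1-1}\ge\ell^2$. Otherwise $s_1=\lfloor\frac{\delta}{18}\log m\rfloor$, and \eqref{eq:Dgrowth} gives $D_{s_1-1}\ge K$.

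\emph{Case 1: $\ell+1\le K$.} The large group $2^{d-1}=2^{s_2}2^{s_1-1}$ belongs to $A(N)$. Its threshold is at most $2^{-\ell-1}$ by \eqref{eq:e} and \eqref{eq:deep}. Lemma \ref{lem:cut}(a) and \eqref{eq:bad} give $\eps\le2^{-\ell}$.

\emph{Case 2: $\ell+1>K$.} Iterating Lemma \ref{lem:cut}(b) from $p_0\le1$ gives
\begin{equation}\label{eq:chain}
\eps\le(R+1)^N\prod_{x=1}^N\kappa_x+(R+1)^NP[\sB].
\end{equation}
Consider $x=2^{s_2}g+y$ with $2^{s_1-1}\le g<2^{s_1}$ and $0\le y<2^{s_2}$. The set $A(x)\setminus\{x\}$ contains $2^{s_2}h$ for each $h\in A(g)\setminus\{g\}$. Each such $h$ is at least $2^{s_1-1}$, so $e_h\ge D_{s_1-1}\ge K$. Thus $\kappa_x\le2^{-K(|A(g)|-1)}$. Now $|A(g)|$ is the number of ones in the binary expansion of $g$, so the average of $|A(g)|-1$ over these $2^{d-1}$ values of $x$ is $(s_1-1)/2$. Hence
$$\prod_{x=1}^N\kappa_x\le2^{-K(s_1-1)2^d/4}.$$
Since $D_{s_1-1}\ge K$, the depth $s_1$ tends to infinity with $m$. For large $m$ we therefore have $\log(R+1)\le K(s_1-1)/8$, and the first term of \eqref{eq:chain} is at most $2^{-Ks_12^d/16}$.

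For large $m$ we also have $K\ge(\delta/4)\log m$ and $d\le\log m$, and the latter gives $s_1\ge\delta d/20$. By \eqref{eq:S}, $2^d\ge2^{C_0}\psi/\log\psi$. This implies $d\ge(\log\psi)/2$, and so $d2^d\ge2^{C_0-1}\psi$. Therefore
$$\frac{Ks_12^d}{16}\ge\frac{\delta^2}{1280}\,d2^d\log m\ge\psi\log m\ge\ell+1.$$
Together with \eqref{eq:bad} and \eqref{eq:chain}, this gives $\eps\le2^{-\ell}$.
\end{proof}

\subsection{Comparison with scanning every channel}

Suppose $n=0$ and $\rho=am$. If users scan all $m$ channels, then \cite[Theorem 1]{neely} reduces to Erlang's formula $\eps=(\rho^m/m!)/\sum_{y=0}^m\rho^y/y!$. By Stirling's formula this is $e^{-m(J(1)+o(1))}$. Every smaller decay rate can be reached with a logarithmic number of scans.

\begin{thm}\label{thm:erlang}
Fix $a$, $\chi$, and $0<\gamma<J(1)$. Under \eqref{eq:load}--\eqref{eq:rates}, for all sufficiently large $m$ there is a policy with $O(\log m)$ scans and $\eps\le e^{-\gamma m}$.
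\end{thm}

\begin{proof}
Choose $x\in(a,1)$ with $J(x)>\gamma$. Let $d=\lfloor\log(m/\sqrt{\log m})\rfloor$. Let groups $1,\ldots,N$ be single channels with threshold 1, and put the other channels in the pool. Take $\xi_0=\sqrt x$ and $s_0=\lceil\log(\chi m^2)/\log(1/\xi_0)\rceil$, so that $R\kappa_g\le1/m$ for all $g$.

For large $m$ we have $\xi_0(m-N)\ge xm$, so $P[\sB]\le e^{-mJ(x)}$ by Lemma \ref{lem:chernoff}. Iterating Lemma \ref{lem:cut}(b) gives $\eps\le m^{-N}+2e^{-mJ(x)}$. The result follows because $(N\log m)/m\to\infty$.
\end{proof}

\section{Limits on all scanning policies}\label{sec:lower}

An arbitrary policy need not have groups, and its channels may be strongly dependent. This section therefore avoids the steady state equations. It follows the system over a short interval and shows that, from any starting state, the Poisson arrivals can push one another into blocking.

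\subsection{Quiet channels}

Assume $b\le1$. Run the system in steady state on $[0,H]$, where $H=2^{-s}/\mu_{\max}$. Divide this interval into $2^s$ \emph{slots} of length $\tau=4^{-s}/\mu_{\max}$. The expected number of non-persistent users blocked in $[0,H]$ is
\begin{equation}\label{eq:blocked}
\lambda H\eps=2^{-s}bm\,\eps.
\end{equation}

Generate departures by giving each channel an independent Poisson clock of rate $\mu_{\max}$. When the clock rings, a file of service rate $\mu$ on that channel finishes with probability $\mu/\mu_{\max}$. A channel is \emph{quiet} if its clock does not ring in $[0,H]$. Once a quiet channel is busy, it stays busy until time $H$. A plan is \emph{quiet} if all channels that it mentions are quiet. It mentions fewer than $2^s$ channels, so it is quiet with probability at least $1/e$.

The \emph{weight} of a family of plans is $\lambda\tau$ times its probability under the policy. This is the expected number of non-persistent users per slot who draw a plan from the family. Every weight is at most $\lambda\tau=4^{-s}bm$. The family of all quiet plans has expected weight at least $4^{-s}bm/e$.

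Let $\sH_t$ consist of the history up to time $t$ together with all ring times in $[0,H]$. The non-persistent arrivals after $t$, and their plans, are independent of $\sH_t$. In the rest of this section, ``user'' means a non-persistent user. Nothing will be assumed about which channels the persistent users take.

\subsection{Escaping from a subtree}

Fix a binary string $\sigma$ with $|\sigma|\le s$. A user \emph{stays in} $\sigma$ if its outcomes begin with $\sigma$ and it takes the channel of a scan numbered higher than $|\sigma|$. Otherwise it \emph{escapes} $\sigma$. Every user escapes every string of length $s$, and escaping the empty string means being blocked. For a user with plan $\pi$ and for $|\sigma|<s$, the definition gives two facts.
\begin{itemize}
\item[(E1)] If the user escapes $\sigma0$, then it escapes $\sigma$, or finds $c_\pi(\sigma)$ busy, or takes $c_\pi(\sigma)$.
\item[(E2)] If $c_\pi(\sigma)$ is busy when the user arrives and the user escapes $\sigma1$, then it escapes $\sigma$.
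\end{itemize}
The next proof uses its induction hypothesis twice. Escapes from $\sigma0$ fill the channels scanned at $\sigma$, and after that, escapes from $\sigma1$ are escapes from $\sigma$. This is the source of the recursion \eqref{eq:D}.

\begin{lem}\label{lem:escape}
Let $|\sigma|=s-j$, and let $t$ be a slot boundary with at least $2^j$ slots remaining. Let $\sF$ be a family of quiet plans that is determined by $\sH_t$, and write its weight as $rm$. Let $Z$ count the users in the next $2^j$ slots who draw a plan from $\sF$ and escape $\sigma$. Then

a) $\E[Z\,|\,\sH_t]\ge m\,(r/4^j)^{D_j}$.

b) If $rm\ge\eta m^j$ with $0<\eta\le1$, then $P[Z\ge1\,|\,\sH_t]\ge(\eta/2)^{2^j}$.
\end{lem}

\begin{proof}
Condition on $\sH_t$ throughout, and assume $r>0$. If $j=0$ then $Z$ is Poisson with mean $rm$, and both parts hold. Now let $j\ge1$ and assume both parts for $j-1$. Split the $2^j$ slots into two halves. For each channel $c$, let $\sF_c$ consist of the plans $\pi\in\sF$ with $c_\pi(\sigma)=c$. These $m$ families partition $\sF$.

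For (a), put $D=D_{j-1}$, $G=4^{j-1}$, and $y=(r/(2G))^D$. Let $\sF'$ be the union of the $\sF_c$ that have weight at least $r/2$. Its weight is at least $rm/2$. By induction, in the first half an expected number at least $my$ of users draw a plan from $\sF'$ and escape $\sigma0$.

Let $\sF''$ consist of the plans $\pi\in\sF'$ for which $c_\pi(\sigma)$ is busy at the midpoint, and let $V$ be its weight. By (E1), each of the users just counted is of one of three kinds:
\begin{itemize}
\item It escapes $\sigma$. There are at most $Z$ such users.
\item It finds $c_\pi(\sigma)$ busy. Quiet channels stay busy, so at every time in the first half, the plans of $\sF'$ with $c_\pi(\sigma)$ busy have weight at most $V$. Integrating the arrival intensity shows that the expected number of such users is at most $2^{j-1}\E[V]$.
\item It takes $c_\pi(\sigma)$. These users take distinct channels, and each such channel contributes at least $r/2$ to $V$. There are at most $2V/r$ such users.
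\end{itemize}
Since $r\le4^{-s}$, we have $2^{j-1}\le2/r$. Hence
$$my\le\E[Z]+(4/r)\,\E[V].$$
If $\E[Z]\ge my/2$ we are done, because $y/2\ge(r/(4G))^D\ge(r/4^j)^{D_j}$. Otherwise $\E[V]\ge mry/8$. The family $\sF''$ is determined at the midpoint, so the induction hypothesis applies to it and to $\sigma1$ in the second half. By (E2), every user counted there escapes $\sigma$. Jensen's inequality gives
$$\E[Z]\ge m\,\E\left[\left(\frac{V}{mG}\right)^D\right]\ge m\left(\frac{ry}{8G}\right)^D\ge m\left(\frac{r}{4G}\right)^{D(D+1)},$$
where the last step uses $8\cdot2^D\le4^{D+1}$. This proves (a).

For (b), choose $c$ so that $\sF_c$ has weight at least $\eta m^{j-1}$, and put $q=(\eta/2)^{2^{j-1}}$. With probability at least $q$, a user with a plan in $\sF_c$ escapes $\sigma0$ in the first half. Whatever the history at the midpoint, with conditional probability at least $q$ a user with a plan in $\sF_c$ escapes $\sigma1$ in the second half. Suppose both happen. By (E1), either the first user escapes $\sigma$ or $c$ is busy throughout the second half. In the latter case the second user escapes $\sigma$ by (E2). Thus $P[Z\ge1]\ge q^2$.
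\end{proof}

\begin{thm}\label{thm:lower}
If $b\le1$, then for all $m,s\ge1$, every policy with $s$ scans satisfies
$$\eps\ge\left(\frac{b}{1000^s}\right)^{D_s-1}\qquad\mbox{and}\qquad\eps\ge\left(\frac{b}{(240m)^s}\right)^{2^s}.$$
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:escape} at $t=0$ to the empty string and the family of all quiet plans. Here $\E[r]\ge4^{-s}b/e$. Part (a), Jensen's inequality, and \eqref{eq:blocked} give $2^{-s}b\,\eps\ge(b/(e16^s))^{D_s}$. So
$$\eps\ge\frac{1}{e8^s}\left(\frac{b}{e16^s}\right)^{D_s-1},$$
and the first bound follows from $D_s\ge2$ and $128e^2<1000$.

The weight of the quiet plans is at most $4^{-s}bm$, and its mean is at least $1/e$ times this value. Hence it is at least $4^{-s}bm/(2e)$ with probability at least $1/(2e)$. Part (b) with $\eta=bm/(2e(4m)^s)\le1$ gives $2^{-s}bm\,\eps\ge(\eta/2)^{2^s}/(2e)$. So
$$\eps\ge\frac{1}{8e^2(4m)^s}\left(\frac{\eta}{2}\right)^{2^s-1}.$$
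Since $8e^2<60$, each of these $2^s$ factors is at least $b/(240m)^s$.
\end{proof}

\subsection{Nonadaptive policies}

The next theorem shows that adaptivity is necessary for the results of Section \ref{sec:upper}. Its first bound is the counterpart, for this model, of the $\log\log$ lower bounds in \cite{vocking,aagw,fkk}.

\begin{thm}\label{thm:nonadaptive}
If $b\le1$, every nonadaptive policy with $s$ scans satisfies
$$\eps\ge\left(\frac{b}{1000^s}\right)^{2^s-1}\qquad\mbox{and}\qquad\eps\ge\left(\frac{b}{(240m)^s}\right)^{s+1}.$$
\end{thm}

\begin{proof}
At a slot boundary, let $\sF$ be a family of quiet plans of weight $rm$, each mentioning at most $j$ currently idle channels. We claim that the conditional expected number of blocked users in the next $j+1$ slots is at least $8sm(r/(8s))^{2^j}$. This is clear for $j=0$.

For $j\ge1$, call an idle channel \emph{popular} if the plans of $\sF$ that mention it have weight at least $r/2$. The plans of $\sF$ whose idle channels are all popular have weight at least $rm/2$. In the first slot, each user with such a plan is blocked or fills a different popular channel. If the expected number blocked is at least $rm/4$, the claim holds. Otherwise at least $rm/4$ popular channels are filled in expectation. A plan mentions at most $s$ channels, so the plans of $\sF$ that lose an idle channel have expected weight at least $mr^2/(8s)$. Induction and Jensen's inequality prove the claim.

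Apply the claim to all quiet plans with $j=s$, noting that $s+1\le2^s$. With \eqref{eq:blocked} this gives $\eps\ge e^{-1}2^{-s}(b/(8es4^s))^{2^s-1}$, which implies the first bound.

For the second, take $\eta$ as in the proof of Theorem \ref{thm:lower}. There are at most $m^s$ possibilities for the set of channels that a plan mentions. So with probability at least $1/(2e)$, quiet plans of total weight at least $\eta$ all mention the same set. If one of these plans is drawn in each of $s+1$ slots, some user is blocked. That has conditional probability at least $(\eta/2)^{s+1}$. Finish as in Theorem \ref{thm:lower}, with $s+1$ factors in place of $2^s$.
\end{proof}

Under \eqref{eq:load}--\eqref{eq:rates}, a nonadaptive policy with $\eps\le2^{-\ell}$ therefore needs both $s=\Omega(\log\ell)$ and $s=\Omega(\sqrt{\ell/\log m})$. For a uniformly random subset, Jensen's inequality and $\E[B]\ge\rho(1-\eps)$ give
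$$\eps=\E\left[\binom{B}{s}\Big/\binom{m}{s}\right]\ge\left(\frac{\max[\rho(1-\eps)-s,\,0]}{m}\right)^s,$$
so $s=\Omega(\min[\ell,m])$. These bounds give the first two columns of Table \ref{tab:compare}.

\section{The optimal number of scans}

For a given system, let $s^*(\ell)$ be the least $s\ge1$ for which some policy has $\eps\le2^{-\ell}$. Let $\eps^*(s)$ be the infimum of $\eps$ over all policies with $s$ scans.

\begin{thm}\label{thm:main}
Fix $a,\delta\in(0,1)$, $\chi\ge1$, and $0<\gamma<J(1)$. In parts (a) and (b), assume \eqref{eq:load}--\eqref{eq:rates} and let $m$ be sufficiently large. The implied constants and the required size of $m$ depend only on $a,\delta,\chi,\gamma$.

a) For $4\le\ell\le m^{1-\delta}$,
$$s^*(\ell)=S(m,\ell)+O(1).$$
In particular, blocking probability $1/m$ takes exactly $\log\log\log m+O(1)$ scans.

b) For every $\ell\ge4$ with $2^{-\ell}\ge e^{-\gamma m}$, we have $s^*(\ell)=\Theta(S(m,\ell))$.

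c) Suppose there is one non-persistent class, there are no persistent users, and $\rho=am$. Then for every $s\ge1$,
$$\left(\frac{a}{1000^s}\right)^{D_s-1}\le\liminf_{m\to\infty}\eps^*(s)\le\limsup_{m\to\infty}\eps^*(s)\le(1024a)^{D_s-1}.$$
\end{thm}

\begin{proof}
Suppose a policy with $s$ scans has $\eps\le2^{-\ell}$. The first bound of Theorem \ref{thm:lower} and \eqref{eq:Dgrowth} give $\ell\le2^{2^s}(10s+\log\chi)$, so $\log\ell=O(2^s)$. The second gives $\ell\le2^s(s\log(240m)+\log\chi)$, so $\psi=O(s2^s)$. Either $\psi\le2^s$ or $\log\psi\ge s$, and in both cases $\psi/\log\psi=O(2^s)$. Adding the two estimates shows that
$$s\ge S(m,\ell)-O(1)\qquad\forall\ell\ge4.$$
With Theorem \ref{thm:upper}, this proves (a).

The same inequality gives the lower bound in (b), since $s^*(\ell)\ge1$. For the upper bound, use Theorem \ref{thm:upper} with $\delta=1/2$ when $\ell\le\sqrt m$, noting that $S(m,\ell)\ge1$. When $\ell>\sqrt m$ we have $S(m,\ell)=\Omega(\log m)$, and Theorem \ref{thm:erlang} applies.

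In (c) we have $b=a$ and $R=am$. The lower bound is Theorem \ref{thm:lower}. The upper bound is trivial if $1024a>1$, and otherwise it is Theorem \ref{thm:light} with $\omega=1024a$.
\end{proof}

\section{Conclusion}

This paper found the tradeoff between the scan limit and the blocking probability in a large multi-channel system with load below capacity and comparable rates. A binary search over groups of decreasing occupancy is optimal to within a constant number of scans for all targets down to $2^{-m^{1-\delta}}$. It is optimal to within a constant factor for targets down to $e^{-\gamma m}$ with $\gamma<J(1)$. Compared with any policy that fixes its channels in advance, it needs exponentially fewer scans, and it requires no communication between users.

The constants were not optimized, and they grow as the load approaches capacity. The policy relies on a channel that was found idle staying available for the rest of the attempt, as it does when scans are instantaneous. The converse is for time-invariant policies without memory between attempts. Whether a clock shared by all users can reduce the number of scans further is left open.

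\end{document}
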